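\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\e{\epsilon}
\def\a{\alpha}
\def\pr{\mathbf{P}}
\def\E{\mathbf{E}}
\def\R{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Exactly Optimal Association Policies for Streaming Finite and Infinite Media Files from Poisson Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver plays a media file at unit rate while downloading it from one free server and finitely many costly ones, which deliver packets as independent Poisson processes. It must minimize its expected usage cost subject to a bound on the probability of interruption. For one costly server and an infinite file, ParandehGheibi, M\'edard, Ozdaglar and Shakkottai showed that a buffer-threshold policy approximately satisfies the HJB equation of this problem. Exact optimality was later proved for a Brownian approximation.

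We solve the Poisson problem exactly, for every finite file and all positive rates and prices. The optimal policy is unique and deterministic, even among randomized history-dependent policies. For each number of missing packets, it uses each costly server on a single interval of buffer sizes. These intervals reduce to thresholds in all instances if and only if the free server is at least as fast as the playback. For an infinite file and a free server strictly faster than the playback, constant thresholds are optimal. If there is one costly server, this gives an explicit formula for the optimal cost, which solves the HJB equation exactly.
\end{abstract}

\section{Introduction}

A wireless device that streams a video can often reach the same content through several access networks. Some are free, while others charge for their use. Connecting to a costly network fills the playback buffer faster and makes an interruption less likely. The device therefore has to decide, as playback proceeds, when the extra throughput is worth its price.

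ParandehGheibi, M\'edard, Ozdaglar and Shakkottai \cite{PMOS} formulated this decision as a control problem with a probabilistic constraint: given the initial buffer size $D$, minimize the expected usage cost while keeping the interruption probability at most $\e$. They posed it for a file of size $F$, one free Poisson server and one costly one. Their analysis of policies assumes that $F=\infty$ and that the free rate $R_0$ exceeds the playback rate, which is one. They proposed the \emph{risky policy}, which pays only when the buffer is below a fixed threshold, and derived it from an approximate solution of the Hamilton--Jacobi--Bellman (HJB) equation. The follow-up work \cite{POM} proves exact optimality of a threshold policy after replacing the arrivals by a Brownian motion, again for an infinite file. To our knowledge, the optimal policy of the Poisson model has not been determined for either a finite or an infinite file.

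The objective of this paper is to determine it. We keep the Poisson model and allow any finite number of costly servers, each with its own rate and price. Our contributions are the following.
\begin{itemize}
\item For every finite file, all rates and prices, and every non-degenerate target $\e$, we construct the unique optimal policy (Theorem~\ref{main_thm}). It uses each costly server on one interval, or \emph{band}, of buffer sizes, which depends on the number of missing packets. The bands are nested by price per packet. If $R_0\ge1$, they all start at zero, so the policy has a threshold form.
\item The condition $R_0\ge 1$ is sharp. If $R_0<1$, then for any costly servers there are instances in which no threshold policy is optimal (Theorem~\ref{sharp_thm}). There the receiver stops paying when its buffer is nearly empty.
\item For $F=\infty$ and $R_0>1$, constant thresholds are exactly optimal (Theorem~\ref{inf_thm}). In the two-server model of \cite{PMOS}, we give an explicit equation for the threshold and a formula for the cost. We show that this cost solves the HJB equation of \cite{PMOS} exactly (Theorem~\ref{hjb_thm}).
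\item In the two-server model with a finite file, the best constant threshold can exceed the optimal cost by an arbitrarily large factor (Theorem~\ref{gap_thm}). When $R_0\le1$ and the combined rate exceeds one, we find the optimal cost of a long file up to $O(\log F)$, for fixed $D$ and fixed $\e<1$ above the infinite-file feasibility limit (Theorem~\ref{long_thm}).
\end{itemize}

Our approach attaches a penalty to interruption and studies the marginal value of one packet. For a finite file, the penalized cost need not be convex in the buffer size. The main step is to show that the marginal value nevertheless has a single peak (Lemma~\ref{peak_lemma}). This gives the band structure, and it also removes the need for randomization.

Interruption probabilities of finite files without a costly server are studied in \cite{PMSO,Xu,Combes}. Shuman, Liu and Wu \cite{Shuman} solve a streaming control problem in which buffer underflow is forbidden outright. Several of our tools are borrowed. Lagrange multipliers are standard for constrained Markov decision processes \cite{Altman}. Induction on the number of remaining units, applied to marginal values, is familiar from intensity control in dynamic pricing \cite{GvR}. The closest analogue of our infinite-file result is in risk theory. Junca et al.\ \cite{Junca} combine a penalty at ruin with complementary slackness to prove optimality of threshold dividend strategies. They control the drift and constrain the Laplace transform of the ruin time. For processes with upward jumps, writing the value as one function of the distance to the threshold is also known from dividend problems \cite{BKY}. Neither paper has a counterpart of the finite file.

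\section{System Model and QoE Metrics}

The free server has rate $R_0>0$. There are $m\ge1$ costly servers. Server $i$ has rate $r_i>0$ and costs $c_i>0$ per unit time, so its price per packet is $\gamma_i=c_i/r_i$. We number the servers so that $\gamma_1\le\dots\le\gamma_m$. An action $u\in\{0,1\}^m$ has total rate and cost
\[
R(u)=R_0+\sum_i r_iu^i,\qquad c(u)=\sum_i c_iu^i .
\]
Let $R_1=R_0+\sum_i r_i$. The \emph{two-server model} of \cite{PMOS} is the case $m=1$, $r_1=R_c$, $c_1=1$.

\begin{definition}[Control Policy]
Let $N^0,N^1,\dots,N^m$ be independent Poisson processes of rates $R_0,r_1,\dots,r_m$ with respect to some filtration. A \emph{policy} $\pi$ is a predictable process $u_t$ with values in $\{0,1\}^m$.
\end{definition}

The filtration may carry additional randomness, so randomized and history-dependent policies are included. As in \cite{PMOS}, coding ensures that no packet is redundant. The number of packets received and the buffer size are
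\[
A_t=N^0_t+\sum_i\int_0^t u^i_s\,dN^i_s,\qquad x_t=D+A_t-t,
\]
where $D>0$. For a file of size $F>D$, the receiver initially misses $n=\lceil F-D\rceil\in\{1,2,\dots,\infty\}$ packets, and at time $t$ it misses $n_t=n-A_t$. Define
\[
\tau_e=\inf\{t:x_t\le0\},\qquad \tau_f=\inf\{t:n_t=0\},\qquad \tau=\min\{\tau_e,\tau_f\}.
\]
Note that $\tau\le D+n$. The Quality of Experience (QoE) metrics are $D$ and the interruption probability. The latter and the usage cost are
\[
p^\pi=\pr(\tau_e<\tau_f),\qquad J^\pi=\E\int_0^\tau c(u_t)\,dt .
\]
A policy is \emph{feasible} if $p^\pi\le\e$. The optimal cost is
\[
V_n(D,\e)=\inf\{J^\pi: p^\pi\le\e\},\qquad \inf\emptyset=\infty .
\]
In \cite{PMOS} the cost is integrated up to $F$. This gives the same infimum, because the costly servers can be switched off at $\tau$. We identify policies that agree for almost every $t<\tau$, almost surely.

\begin{definition}
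A \emph{band policy} has numbers $0\le L^i_k\le T^i_k$ and uses server $i$ at time $t$ exactly when $L^i_k<x_{t-}<T^i_k$, where $k=n_{t-}$. It is a \emph{threshold policy} if every $L^i_k$ is zero. In the two-server model, it is a \emph{risky policy} if moreover $T^1_k$ does not depend on $k$.
\end{definition}

We will use Dynkin's formula in the following form. Let $f_0,\dots,f_n$ be bounded, Lipschitz, piecewise $C^1$ functions on $[0,\infty)$. For $n=\infty$ there is a single function $f_\infty$, and $\infty-1=\infty$. Under any policy,
\begin{equation}\label{dynkin}
\E f_{n_{t\wedge\tau}}(x_{t\wedge\tau})=f_n(D)-\E\int_0^{t\wedge\tau}\Big[f'_{n_s}(x_s)+R(u_s)\big(f_{n_s}(x_s)-f_{n_s-1}(x_s+1)\big)\Big]ds .
\end{equation}
If $n<\infty$, $f_0=0$ and $f_k(0)=a$ for all $k\ge1$, then the left side tends to $ap^\pi$ as $t\to\infty$. The same holds if $n=\infty$, $R_0>1$, $f_\infty(0)=a$ and $f_\infty$ vanishes at infinity, since then $x_t\ge D+N^0_t-t\to\infty$.

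\section{QoE Trade-offs for the Degenerate Policies}

Let $\psi_k(R,x)$ be the interruption probability for a single server of rate $R$, buffer size $x$ and $k$ missing packets. It is nonincreasing in $x$, and $\psi_0=0$. Conditioning on the first arrival gives, for $k\ge1$,
\begin{equation}\label{psi_ode}
\partial_x\psi_k(R,x)=R\big(\psi_{k-1}(R,x+1)-\psi_k(R,x)\big),\qquad \psi_k(R,0)=1 .
\end{equation}
As $k\to\infty$, $\psi_k$ increases to $\psi_\infty$. For $R<1$, the law of large numbers gives $\psi_\infty=1$. For $R>1$, we have $\psi_\infty(R,x)=e^{-\a x}$, where $\a$ is the positive root of
\begin{equation}\label{alpha}
\a=R(1-e^{-\a});
\end{equation}
see \cite[Section III]{PMOS}. We write $\a_j$ for this root when $R=R_j>1$. Set
\[
\underline p=\psi_n(R_1,D),\qquad \bar p=\psi_n(R_0,D).
\]
The next lemma is a small extension of \cite[Corollary 1]{PMOS}.

\begin{lemma}\label{boundary_lemma}
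Let $n<\infty$, or let $n=\infty$ and $R_0>1$. If $\e\ge\bar p$, the unique optimal policy never pays. If $\e<\underline p$, no policy is feasible. If $\e=\underline p$, the only feasible policy uses all servers until $\tau$.
\end{lemma}

\begin{proof}
The first claim is clear. Let $d_k(x)=\psi_k(R_1,x)-\psi_{k-1}(R_1,x+1)$. With the same arrivals, an interruption from the state $(x+1,k-1)$ implies one from $(x,k)$, and the converse fails with positive probability. Hence $d_k>0$. By (\ref{dynkin}) and (\ref{psi_ode}),
\[
p^\pi=\underline p+\E\int_0^\tau\big(R_1-R(u_t)\big)d_{n_t}(x_t)\,dt ,
\]
which proves the other two claims.
\end{proof}

It remains to treat the non-degenerate range $\underline p<\e<\bar p$.

\section{Design and Analysis of Optimal Association Policies}

We first solve the problem for a finite file and determine when thresholds suffice. We then turn to the infinite file, and finally compare costs.

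\subsection{Band Policy for a Finite File}

If a packet is worth $z$, the best net rate of gain is
\[
h(z)=\max_u\{R(u)z-c(u)\}=R_0z+\sum_i r_i(z-\gamma_i)^+ .
\]
The function $h$ is convex, $h(0)=0$, and its difference quotients lie in $[R_0,R_1]$. In particular, $h(z)/z$ is nondecreasing for $z>0$.

Fix an interruption penalty $\lambda>0$. Put $U_0=g_0=0$, and for $k\ge1$ define functions on $[0,\infty)$ by
\begin{equation}\label{U_def}
U_k'(x)=-h(g_k(x)),\qquad g_k(x)=U_k(x)-U_{k-1}(x+1),\qquad U_k(0)=\lambda .
\end{equation}
Given $U_{k-1}$, this is a scalar differential equation with a Lipschitz right side. It has a unique $C^1$ solution, which depends continuously on $\lambda$. We write $U_k^\lambda$ when this dependence matters. We will see that $g_k(x)$ is the marginal value of a packet.

\begin{definition}
The policy $\pi_\lambda$ uses server $i$ at time $t$ exactly when $g_{n_{t-}}(x_{t-})>\gamma_i$.
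\end{definition}

\begin{lemma}\label{basic_lemma}
For $k\ge1$,
\begin{align}
g_k'(x)&=h(g_{k-1}(x+1))-h(g_k(x)),\label{g_ode}\\
g_1(0)&=\lambda,\qquad g_{k+1}(0)=\int_0^1h(g_k(y))\,dy .\label{g_init}
\end{align}
Moreover, $0<g_k(0)e^{-R_1x}\le g_k(x)\le\lambda$, the function $g_k$ is integrable, and $U_k\ge U_{k-1}$.
\end{lemma}

\begin{proof}
Differentiating the definition of $g_k$ gives (\ref{g_ode}). The identity $g_{k+1}(0)=U_k(0)-U_k(1)$ gives (\ref{g_init}).

Suppose that $g_{k-1}\ge0$ and $g_k(0)>0$, as is true for $k=1$. Then $g_k'\ge-R_1g_k$ while $g_k\ge0$, so $g_k(x)\ge g_k(0)e^{-R_1x}$. This gives $g_{k+1}(0)>0$ and continues the induction.

It follows that $U_k$ is decreasing and, by induction, that $0<g_k\le U_k\le\lambda$. Thus $R_0\int_0^\infty g_k\le\int_0^\infty h(g_k)\le\lambda$. Finally, the right side of the equation for $U_k$ is increasing in $U_{k-1}$. Since $U_1\ge U_0$, comparison for scalar differential equations gives $U_k\ge U_{k-1}$ for all $k$.
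\end{proof}

Say that a $C^1$ function on $[0,\infty)$ \emph{peaks at} $z\ge0$ if its derivative is positive on $(0,z)$ and negative on $(z,\infty)$. Equation (\ref{g_ode}) alone does not preserve this property. A solution that starts above a rising input can fall, rise and fall again. We exclude this by using (\ref{g_init}) and carrying a bound on the height of the peak through the induction.

\begin{lemma}\label{peak_lemma}
For every $k\ge1$, the function $g_k$ peaks at some $z_k\in[0,\infty)$. If $z_k>0$, then its maximum $\bar g_k$ satisfies $h(\bar g_k)<\bar g_k$.
\end{lemma}

\begin{proof}
Since $g_1'=-h(g_1)<0$, the claim holds for $k=1$ with $z_1=0$. Let $k\ge2$ and assume it for $k-1$. Write $g=g_k$ and $f(x)=g_{k-1}(x+1)$. Then $f$ peaks at $\zeta=(z_{k-1}-1)^+$.

By (\ref{g_ode}), $g'=-a\,(g-f)$, where $a(x)\in[R_0,R_1]$ is the difference quotient of $h$ between $f(x)$ and $g(x)$. We set $a(x)=R_0$ when these coincide. Define
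\[
q(x)=e^{\int_0^xa}\,\big(g(x)-f(x)\big).
\]
This function is locally absolutely continuous, and $q'=-e^{\int_0^x a}f'$ almost everywhere. So $q$ is strictly decreasing on $[0,\zeta]$ and strictly increasing on $[\zeta,\infty)$. At every point, $g'$ has the sign of $-q$.

\emph{Case 1: $g(0)\ge f(0)$.} Suppose that $z_{k-1}>1$. The induction hypothesis and monotonicity of $h(z)/z$ give $h(g_{k-1})<g_{k-1}$ everywhere. Also, $g_{k-1}$ increases on $[0,1]$. By (\ref{g_init}),
\[
g(0)=\int_0^1h(g_{k-1})<\int_0^1g_{k-1}<g_{k-1}(1)=f(0),
\]
a contradiction. Hence $\zeta=0$. As $q(0)\ge0$, we get $q>0$ on $(0,\infty)$, so $g$ peaks at $z_k=0$.

\emph{Case 2: $g(0)<f(0)$.} Now $q<0$ on $[0,\zeta]$. If $q$ had no zero, $g$ would be positive and increasing, contradicting integrability. So $q$ has exactly one zero $z_k>0$, and $g$ peaks there. Moreover $\bar g_k=f(z_k)\le\max f$.

By monotonicity of $h(z)/z$, it remains to show that $h(\max f)<\max f$. If $z_{k-1}>0$, this follows from $\max f\le\bar g_{k-1}$ and the induction hypothesis. If $z_{k-1}=0$, then $g_{k-1}$ is decreasing, so $\max f=f(0)=g_{k-1}(1)$ and
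\[
h(f(0))\le\int_0^1h(g_{k-1})=g(0)<f(0).\qedhere
\]
\end{proof}

In particular, $g_k$ takes each value at most twice and tends to zero at infinity.

\begin{lemma}\label{verify_lemma}
Let $n<\infty$. The policy $\pi_\lambda$ is the unique minimizer of $J^\pi+\lambda p^\pi$, and the minimum is $U_n(D)$. Consequently, for every $\e$,
\begin{equation}\label{weak}
V_n(D,\e)\ge U_n(D)-\lambda\e .
\end{equation}
If $\e=p^{\pi_\lambda}$, then equality holds and $\pi_\lambda$ is the unique optimal policy.
\end{lemma}

\begin{proof}
Apply (\ref{dynkin}) to the functions $U_k$, add $\E\int_0^{t\wedge\tau}c(u_s)ds$ to both sides, and let $t\to\infty$. Writing $g=g_{n_s}(x_s)$, we obtain
\begin{equation}\label{gap}
J^\pi+\lambda p^\pi=U_n(D)+\E\int_0^\tau\sum_i r_i\Big[(g-\gamma_i)^+-u^i_s(g-\gamma_i)\Big]ds .
\end{equation}
Each bracket is nonnegative, and under $\pi_\lambda$ it vanishes for almost every $s$.

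Conversely, suppose that the expectation is zero. The buffer falls at unit speed between arrivals and the level sets of $g_k$ are finite, so $g\ne\gamma_i$ for almost every $s$. Hence $u_s$ obeys the feedback rule of $\pi_\lambda$ for almost every $s<\tau$, almost surely. Since $u$ is predictable, the compensation formula shows that it also obeys the rule at every jump of $N^1,\dots,N^m$ up to $\tau$. The two policies thus have the same trajectories, and $\pi=\pi_\lambda$.

For a feasible $\pi$, we have $J^\pi\ge J^\pi+\lambda(p^\pi-\e)\ge U_n(D)-\lambda\e$. Equality throughout holds exactly when $\pi=\pi_\lambda$ and $p^\pi=\e$.
\end{proof}

\begin{theorem}\label{main_thm}
Let $n<\infty$, $D>0$ and $\underline p<\e<\bar p$, with arbitrary positive rates and costs.
\begin{enumerate}
\item[(a)] The map $\lambda\mapsto p^{\pi_\lambda}$ is continuous and nonincreasing, and takes the value $\e$. For any $\lambda$ at which it does, $\pi_\lambda$ is the unique optimal policy, and
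\[
V_n(D,\e)=U^\lambda_n(D)-\lambda\e=\max_{\mu>0}\big\{U^\mu_n(D)-\mu\e\big\}.
\]
\item[(b)] The optimal policy is a band policy. Its bands $(L^i_k,T^i_k)=\{x>0:g_k(x)>\gamma_i\}$ are bounded, possibly empty, and nested: the band of server $i$ contains that of server $i+1$.
\item[(c)] Server $i$ is governed by thresholds alone, that is, $L^i_k=0$ for all $k$, whenever
\begin{equation}\label{thr_cond}
R_0+\sum_j r_j\Big(1-\frac{\gamma_j}{\gamma_i}\Big)^+\ge1 .
\end{equation}
In particular, if $R_0\ge1$, the optimal policy is a threshold policy.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $a_k(x)=R_0+\sum_i r_i\mathbb I_{\{g_k(x)>\gamma_i\}}$ be the arrival rate under $\pi_\lambda$. Let $p_k(x)$ be its interruption probability from the state $(x,k)$. Then $p_0=0$, and conditioning on the buffer size just before the first arrival gives
\[
p_k(x)=e^{-\int_0^xa_k}+\int_0^xa_k(y)\,e^{-\int_y^xa_k}\,p_{k-1}(y+1)\,dy .
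\]
At any given $\lambda$, the rate $a_k(y)$ is continuous in $\lambda$ unless $g_k(y)\in\{\gamma_1,\dots,\gamma_m\}$. By Lemma~\ref{peak_lemma}, this excludes at most $2m$ values of $y$. Dominated convergence and induction on $k$ show that $p_k(x)$ is continuous in $\lambda$.

For two penalties $\lambda$ and $\mu$, adding the two optimality inequalities from Lemma~\ref{verify_lemma} gives $(\lambda-\mu)(p^{\pi_\lambda}-p^{\pi_\mu})\le0$. This is the monotonicity.

If $\lambda\le\gamma_1$, then $g_k\le\gamma_1$ for all $k$, so $p^{\pi_\lambda}=\bar p$. Comparing $\pi_\lambda$ with the policy that uses all servers gives
\[
\lambda p^{\pi_\lambda}\le(D+n)\sum_ic_i+\lambda\underline p ,
\]
so $p^{\pi_\lambda}<\e$ for large $\lambda$. The intermediate value theorem and Lemma~\ref{verify_lemma} complete the proof of (a).

(b) This follows from Lemma~\ref{peak_lemma} and the ordering of the prices. For an empty band we take $L^i_k=T^i_k=0$.

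(c) Condition (\ref{thr_cond}) says that $h(\gamma_i)\ge\gamma_i$. If $z_k=0$, then $g_k$ is decreasing, so $L_k^i=0$. If $z_k>0$, then $h(\bar g_k)/\bar g_k<1\le h(\gamma_i)/\gamma_i$. Hence $\bar g_k<\gamma_i$, and the band is empty.
\end{proof}

The optimal policy can thus be computed by solving the $n$ scalar equations (\ref{U_def}) and bisecting on $\lambda$. Each equation is linear between the edges of its bands.

\subsection{Failure of Threshold Policies for a Slow Free Server}

We now show that the lower edges of the bands are needed whenever $R_0<1$.

\begin{theorem}\label{sharp_thm}
Let $R_0<1$, and fix any costly servers. For every sufficiently large finite $n$, there are $D>0$ and $\e\in(\underline p,\bar p)$ for which the optimal policy has $0<L^1_n<T^1_n<D$ and no threshold policy is optimal.
\end{theorem}

\begin{proof}
Write $\gamma=\gamma_1$. Since $\psi_\infty(R_0,2)=1$, all large $n\ge3$ satisfy
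\begin{equation}\label{eta}
\eta:=1-\psi_{n-2}(R_0,2)<\frac{(1-R_0)e^{-R_1}}{R_1}.
\end{equation}
By Lemma~\ref{basic_lemma}, $\lambda(R_0e^{-R_1})^{n-1}\le g_n(0)\le\lambda$. So there is a smallest $\lambda^*>0$ at which $g_n(0)=\gamma$, and $g_n(0)<\gamma$ for $\lambda<\lambda^*$. We first work at $\lambda=\lambda^*$ and show that $g_n'(0)>0$.

The value $g_k(0)=\lambda-U_{k-1}(1)$ is nonincreasing in $k$, so $g_k(0)\ge\gamma$ for $1\le k\le n$. The functions $\gamma\psi_k(R_0,\cdot)$ take values in $[0,\gamma]$, where $h(z)=R_0z$. By (\ref{psi_ode}), they solve (\ref{g_ode}) with initial value $\gamma$. Comparison and induction give $g_k\ge\gamma\psi_k(R_0,\cdot)$ for $k\le n$. In particular,
\[
g_{n-2}(x+1)\ge\gamma(1-\eta)\qquad\text{for }0\le x\le1 .
\]

Put $v=g_{n-1}-\gamma$. By (\ref{g_init}), some $y\in[0,1]$ has $h(g_{n-1}(y))=\gamma$. Since $h(\gamma)=R_0\gamma$, we get $v(y)\ge(1-R_0)\gamma/R_1$. On $[y,1]$, for as long as $v\ge0$, equation (\ref{g_ode}) gives
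\[
v'\ge R_0\gamma(1-\eta)-(R_0\gamma+R_1v)\ge-R_1v-\gamma\eta .
\]
Therefore $v\ge v(y)e^{-R_1}-\gamma\eta$, which is positive by (\ref{eta}). So $v$ cannot reach zero on $[y,1]$. We conclude that $g_{n-1}(1)>\gamma=g_n(0)$, and hence $g_n'(0)>0$.

Choose $x_0>0$ with $g_n(x_0)>\gamma$. For $\lambda$ slightly below $\lambda^*$, continuity gives $g_n(0)<\gamma<g_n(x_0)$, so $0<L^1_n<T^1_n$. Take $D>T^1_n$ and $\e=p^{\pi_\lambda}$. By Lemma~\ref{verify_lemma}, $\pi_\lambda$ is the unique optimal policy.

With positive probability, no packet arrives before time $D$. On this event $\pi_\lambda$ uses server $1$ while the buffer crosses $(L^1_n,T^1_n)$, and does not use it while the buffer crosses $(0,L^1_n)$. No threshold policy does this. Finally, $\pi_\lambda$ is neither of the two degenerate policies, so Lemma~\ref{boundary_lemma} gives $\underline p<\e<\bar p$.
\end{proof}

\subsection{Risky Policy for an Infinite File}

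Let $n=\infty$ and $R_0>1$. We show after Theorem~\ref{long_thm} that the optimal cost is infinite if $R_0\le1$ and $\e<1$. Define $\Phi$ and $G(y)=\Phi(y)-\Phi(y-1)$ on $\R$ by
\begin{equation}\label{Phi_def}
\Phi(y)=\frac{R_0\gamma_1}{\a_0}e^{\a_0y}\quad(y\le0),\qquad \Phi'(y)=h(G(y))\quad(y\ge0).
\end{equation}
The equation is solved successively on $[0,1],[1,2],\dots$. The function $\Phi$ depends only on the servers.

\begin{lemma}\label{Phi_lemma}
The function $\Phi$ is $C^1$ and satisfies $\Phi'=h(G)>0$ on all of $\R$. The function $G$ has a positive derivative and maps $\R$ onto $(0,\infty)$, with $G(0)=\gamma_1$.
\end{lemma}

\begin{proof}
For $y\le0$, (\ref{alpha}) gives $G(y)=\gamma_1e^{\a_0y}$, so $h(G)=R_0G=\Phi'$ there. Thus $\Phi$ is $C^1$, and $G'(y)=h(G(y))-h(G(y-1))$ on $\R$. We have $G'>0$ on $(-\infty,0]$. At a first zero $y$ of $G'$ we would have $G(y)>G(y-1)$, and hence $G'(y)>0$. So $G'>0$ everywhere. Finally, $G(y)=\int_{y-1}^yh(G)\ge R_0G(y-1)$, so $G$ is unbounded.
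\end{proof}

Set $s_i=G^{-1}(\gamma_i)$, so that $0=s_1\le\dots\le s_m$.

\begin{theorem}\label{inf_thm}
Let $n=\infty$, $R_0>1$ and $e^{-\a_1D}<\e<e^{-\a_0D}$. There is a unique $T>0$ with
\begin{equation}\label{T_eq}
\Phi'(T-D)=\e\,\Phi'(T).
\end{equation}
The unique optimal policy uses server $i$ exactly when the buffer is below $T-s_i$, and
\begin{equation}\label{V_inf}
V_\infty(D,\e)=\Phi(T-D)-\e\Phi(T)=\max_{S\in\R}\big\{\Phi(S-D)-\e\Phi(S)\big\}.
\end{equation}
In the two-server model, this is the risky policy with threshold $T$. There $\Phi(y)=\int_{-\infty}^y\Phi'$, with
\begin{equation}\label{explicit}
\Phi'(y)=\frac{R_0}{R_c}e^{\a_0y}+\a_0\int_0^{y^+}e^{\a_0(y-z)}w(z)\,dz,\qquad
w(z)=\sum_{j=0}^{\lfloor z\rfloor}\frac{\big(-R_1(z-j)\big)^j}{j!}\,e^{R_1(z-j)} .
\end{equation}
\end{theorem}

\begin{proof}
For $T\in\R$, put $\lambda=\Phi(T)$, $U_\infty(x)=\Phi(T-x)$ and $g_\infty(x)=G(T-x)$. These satisfy (\ref{U_def}) with $k=\infty$. On $[0,\infty)$, the function $U_\infty$ is bounded and Lipschitz and vanishes at infinity, and $g_\infty$ is strictly decreasing. So the proof of Lemma~\ref{verify_lemma} applies, with monotone convergence for the integrals in (\ref{gap}). The policy $\pi_\lambda$ uses server $i$ exactly when $x<T-s_i$.

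We next compute its interruption probability. Let $f(x)=\Phi'(T-x)$. Differentiating $\Phi'=h(G)$ gives, except at the points $T-s_i$,
\[
f'(x)=-h'(G(T-x))\,\big(f(x)-f(x+1)\big).
\]
Here $h'(G(T-x))$ is the arrival rate under $\pi_\lambda$ at buffer size $x$. The integrand in (\ref{dynkin}) therefore vanishes, and
\[
p^{\pi_\lambda}=\Phi'(T-D)/\Phi'(T).
\]
This is continuous in $T$ and equals $e^{-\a_0D}$ at $T=0$. If $T-s_m>D$, all servers are used until the buffer first reaches $[T-s_m,\infty)$. Bounding the interruption probability before and after that time gives
\[
p^{\pi_\lambda}\le e^{-\a_1D}+e^{-\a_0(T-s_m)},
\]
which is below $\e$ for large $T$. So (\ref{T_eq}) has a root $T>0$. The conclusions of Lemma~\ref{verify_lemma} give optimality, uniqueness of the policy, and (\ref{V_inf}).

Two roots $0<T<T'$ would give two optimal policies. They would be different, since with positive probability the buffer spends time in $(T,T')$ before $\tau$. So the root is unique.

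In the two-server model, put $\phi(y)=\Phi'(y)-(R_0/R_c)e^{\a_0y}$. This is continuous and vanishes for $y\le0$. For $y>0$, we have $\Phi''(y)=R_1(\Phi'(y)-\Phi'(y-1))$. By (\ref{alpha}), $R_1(1-e^{-\a_0})-\a_0=\a_0R_c/R_0$. Hence
\[
\phi'(y)=R_1\big(\phi(y)-\phi(y-1)\big)+\a_0e^{\a_0y},\qquad y>0 .
\]
Extend $w$ by zero to $z<0$. Then $w(0)=1$, and termwise differentiation gives $w'(z)=R_1(w(z)-w(z-1))$ for non-integer $z>0$. So the integral term in (\ref{explicit}) solves the same equation as $\phi$, and the two agree by uniqueness on successive unit intervals.
\end{proof}

The sum $w$ is the one that appears in Erlang's waiting-time formula for the M/D/1 queue. Note that the distances $s_i$ between the thresholds do not depend on $D$ or $\e$. The QoE requirement only shifts all the thresholds together.

The finite-file solution approaches this one geometrically.

\begin{corollary}
In the setting of Theorem~\ref{inf_thm}, let $\lambda=\Phi(T)$ and $\rho=R_0e^{1-R_0}<1$. For every finite $n$,
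\[
V_\infty(D,\e)-\lambda\rho^n\le V_n(D,\e)\le V_\infty(D,\e).
\]
For this fixed $\lambda$, the finite-file thresholds satisfy $T^i_k=(T-s_i)^++O(\rho^k)$.
\end{corollary}

\begin{proof}
Stopping an infinite-file policy at $\tau_f$ increases neither its cost nor its interruption probability. So $U_k\le U_\infty$ and $V_n\le V_\infty$.

Conversely, start the infinite file with buffer size $x$. Follow the policy $\pi_\lambda$ for $k$ missing packets until its completion time $\tau_f$, and use only the free server afterwards. This gives
\[
U_\infty(x)\le U_k(x)+\lambda\,\E\big[e^{-\a_0x_{\tau_f}};\ \tau_f<\tau_e\big].
\]
On this event $x_{\tau_f}\ge(k-\sigma_k)^+$, where $\sigma_k$ is the time of the $k$th jump of $N^0$. From (\ref{alpha}) and $(1+\a_0)e^{-\a_0}\le1$, we get $\a_0\ge R_0-1$. The expectation is thus at most $\E e^{(R_0-1)(\sigma_k-k)}=\rho^k$.

The lower bound on $V_n$ now follows from (\ref{weak}). We also have $|g_k(x)-G(T-x)|\le\lambda\rho^{k-1}$ for all $x\ge0$. Since $G$ is increasing and $G'(s_i)>0$, the claim about the thresholds follows.
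\end{proof}

\subsection{Performance Comparison}

The additive estimate above does not make the risky policy approximately optimal, in ratio, for finite files. The next result shows this with large buffers and very small targets $\e$.

\begin{theorem}\label{gap_thm}
Consider the two-server model with any $R_0,R_c>0$ and $n=2$. For every $C$, there is a pair $(D,\e)$ with $0<V_2(D,\e)<\infty$ such that every feasible risky policy costs at least $C\,V_2(D,\e)$.
\end{theorem}

\begin{proof}
For $D\ge a\ge b\ge1$, let $\pi(a,b)$ use threshold $a$ when two packets are missing and threshold $b$ when one is. An interruption occurs after no arrival or after exactly one, so
\[
p^{\pi(a,b)}=e^{-R_0D-R_ca}+e^{-R_0(D+1)}\int_0^D\big(R_0+R_c\mathbb I_{\{y<a\}}\big)\,e^{-R_c[(a-y)^++\min\{y+1,b\}]}\,dy .
\]
The square bracket equals $a+1$ for $y\le b-1$, and is at least $b$ otherwise. Hence, as $D\to\infty$ with $D-a$ and $D-b$ fixed,
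\[
p^{\pi(a,b)}\sim R_1D\,e^{-R_0(D+1)-R_c(a+1)} .
\]
Fix $K\ge1$. Let $\pi'=\pi(D-K+1,D-2K)$ and $\e=p^{\pi'}$. For large $D$, the risky policy with threshold $D-K$ is infeasible. So is every risky policy with a lower threshold, including zero. Indeed, whenever two risky policies have received equally many packets, any packet accepted by the one with the lower threshold is accepted by the other. Thus $V_2(D,\e)>0$, and every feasible risky policy has threshold $T>D-K$.

For such a policy, put $d=(D-T)^+<K$. Consider the event that $N^0$ has no jump in $[0,d]$, and the event that it has one jump in $[0,d]$ and none in $(d,d+1]$. On either event, the costly server is switched on at a buffer size of at least one. It then stays on for an expected time of at least $\kappa=(1-e^{-R_1})/R_1$. The cost is therefore at least
\[
\kappa e^{-R_0}(1+R_0d)e^{-R_0d}\ge\kappa e^{-R_0}(1+R_0K)e^{-R_0K}.
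\]

The policy $\pi'$ pays with two packets missing only if $N^0_{K-1}=0$. It pays with one packet missing only if $N^0_{2K+1}\le1$. Each of these two spells, once begun, has mean length at most $1/R_1$. So
\[
V_2(D,\e)\le J^{\pi'}\le\frac{e^{-R_0(K-1)}+\big(1+R_0(2K+1)\big)e^{-R_0(2K+1)}}{R_1}=O(e^{-R_0K}).
\]
The ratio of the two bounds tends to infinity with $K$.
\end{proof}

We next find the optimal cost of a long file when the free server is not faster than the playback. The policy analysis of \cite{PMOS,POM} excludes this case.

\begin{theorem}\label{long_thm}
Consider the two-server model with $R_0\le1<R_1$. Fix $D>0$ and $e^{-\a_1D}<\e<1$. As $n\to\infty$,
\[
V_n(D,\e)=
\begin{cases}
\dfrac{(1-\e)(1-R_0)}{R_c}\,n+O(\log n), & R_0<1,\\[2ex]
\dfrac{1-\e}{R_c}\sqrt{\dfrac{2n}{\pi}}+O(\log n), & R_0=1 .
\end{cases}
\]
\end{theorem}

\begin{proof}
We may take $F=D+n$. Let $Y_t=t-N^0_t$ and $M=\E\sup_{t\le F}Y_t$. Let $C_t$ count the costly packets received, so that $x_t=D-Y_t+C_t$ and $\E C_\tau=R_cJ^\pi$. We show that $R_cV_n=(1-\e)M+O(\log F)$, and then evaluate $M$.

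\emph{Lower bound.} For $t\le\tau$, we have $Y_t\le D+C_\tau$. If the download completes, the same holds for $\tau\le t\le F$, since then $Y_t\le F-N^0_\tau=D+C_\tau$. Therefore
\[
\sup_{t\le F}Y_t\le D+C_\tau+\mathbb I_{\{\tau_e<\tau_f\}}\sup_{s\le F}(Y_{\tau+s}-Y_\tau).
\]
By the strong Markov property, every feasible policy satisfies
\begin{equation}\label{count_lb}
\E C_\tau\ge(1-\e)M-D .
\end{equation}

\emph{Upper bound.} Let $a=e^{-\a_1D}$ and $T=(2/\a_1)\log F$, with $F$ so large that $T>D$. Run the risky policy with threshold $T$ as if the file were infinite. Its cost up to time $\min\{F,\tau_e\}$ and the probability $\pr(\tau_e\le F)$ bound the corresponding finite-file quantities.

Let $\sigma=\inf\{t:x_t\ge T\}$. Both servers are used until $\min\{\sigma,\tau_e\}$, so
\[
a-e^{-\a_1T}\le\pr(\tau_e<\sigma)\le a,\qquad \E\min\{\sigma,\tau_e\}\le\frac{T+1}{R_1-1},
\]
where the second bound follows from Wald's identity. After $\sigma$, each excursion below $T$ ends in an interruption with probability at most $e^{-\a_1T}=F^{-2}$. Each excursion is preceded by its own arrival, so the expected number begun by time $F$ is at most $R_1F$. The interruption probability is thus at most $a+R_1/F$.

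If a costly packet arrives at a time $t>\sigma$, then $x_t\le T+1\le x_\sigma+1$. Hence $C_t-C_\sigma\le1+Y_t-Y_\sigma$. Applying this to the last such packet up to time $F$ bounds the cost by
\[
\frac{T+1}{R_1-1}+\frac{(1-a+F^{-2})(1+M)}{R_c}.
\]
Now use this policy with probability $(1-\e)/(1-a-R_1/F)$, which lies in $(0,1)$ for large $F$. Otherwise use only the free server. The mixture is feasible. Since $M\le F$, its cost is at most $(1-\e)M/R_c+O(\log F)$.

\emph{Evaluation of $M$.} For a random walk with integrable steps and $S_0=0$, the Kac--Spitzer formula \cite{Spitzer} states that $\E\max_{0\le j\le k}S_j=\sum_{j=1}^k\E S_j^+/j$. Applying it to $Y$ on successively finer grids gives
\[
M=\int_0^F\frac{\E Y_s^+}{s}\,ds ,
\]
since the integrand is continuous and at most one. If $R_0<1$, then $\E Y_s^+=(1-R_0)s+\E(N^0_s-s)^+$. The last term is at most $R_0s$ and decays exponentially, so $M=(1-R_0)F+O(1)$. If $R_0=1$, a telescoping sum gives $\E Y_s^+=s\,\pr(N^0_s=\lfloor s\rfloor)$. By Stirling's formula, this probability is $(2\pi s)^{-1/2}(1+O(1/s))$, so $M=\sqrt{2F/\pi}+O(1)$.
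\end{proof}

The bound (\ref{count_lb}) holds for any set of costly servers, and $J^\pi\ge\gamma_1\E C_\tau$. Since $V_\infty\ge V_n$ for all $n$, we get $V_\infty(D,\e)=\infty$ whenever $R_0\le1$ and $\e<1$.

\section{Dynamic Programming Approach}

We return to the setting of \cite{PMOS}: two servers, an infinite file and $R_0>1$. Following Chen \cite{Chen}, that paper adds the permitted interruption probability $p$ to the state. With $R_u=R_0+uR_c$, it obtains the HJB equation
\begin{equation}\label{HJB}
\frac{\partial V}{\partial x}=\min_{u\in\{0,1\},\ \hat p\in[0,1]}\Big\{u+\frac{\partial V}{\partial p}\,(p-\hat p)R_u+R_u\big(V(x+1,\hat p)-V(x,p)\big)\Big\},
\end{equation}
under the assumption that the value function is continuously differentiable. It then gives an approximate solution. We prove the differentiability and identify the exact solution. Let
\[
\mathcal R^\circ=\{(x,p):x>0,\ e^{-\a_1x}<p<e^{-\a_0x}\}.
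\]
For $(x,p)\in\mathcal R^\circ$, let $T(x,p)$ be the root of (\ref{T_eq}) with $(D,\e)=(x,p)$.

\begin{theorem}\label{hjb_thm}
In the two-server model with $R_0>1$, the optimal cost $V=V_\infty$ is continuously differentiable on $\mathcal R^\circ$ and satisfies (\ref{HJB}) at every point of $\mathcal R^\circ$. With $T=T(x,p)$, the minimum is attained at
\[
u^*=\mathbb I_{\{x<T\}},\qquad \hat p^*=\frac{\Phi'(T-x-1)}{\Phi'(T)} .
\]
\end{theorem}

\begin{proof}
The function $\Phi'(S-x)/\Phi'(S)-p$ is jointly continuous in $(S,x,p)$. By the proof of Theorem~\ref{inf_thm}, it is positive for $0\le S<T(x,p)$ and negative for $S>T(x,p)$. Hence $T(x,p)$ is continuous.

Write $z=(x,p)$ and $\ell(z,S)=\Phi(S-x)-p\Phi(S)$. By (\ref{V_inf}), for $z,z'\in\mathcal R^\circ$,
\[
\ell(z',T(z))-\ell(z,T(z))\le V(z')-V(z)\le\ell(z',T(z'))-\ell(z,T(z')).
\]
Since $\nabla_z\ell$ and $T$ are continuous, $V$ is $C^1$, with
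\[
\frac{\partial V}{\partial x}=-\Phi'(T-x),\qquad\frac{\partial V}{\partial p}=-\Phi(T).
\]
Put $\lambda=\Phi(T)$. As $V(x,p)+\lambda p=\Phi(T-x)$, the expression in braces in (\ref{HJB}) equals
\[
u+R_u\big(V(x+1,\hat p)+\lambda\hat p-\Phi(T-x)\big).
\]
The infinite-file form of (\ref{weak}) gives $V(x+1,\hat p)+\lambda\hat p\ge\Phi(T-x-1)$ for every $\hat p$. Equality holds at $\hat p^*$, which is the interruption probability of $\pi_\lambda$ from $x+1$. The right side of (\ref{HJB}) is therefore
\[
\min_u\{u-R_uG(T-x)\}=-h(G(T-x))=-\Phi'(T-x).
\]
This minimum is attained at $u^*$, because $G(T-x)>1/R_c$ exactly when $x<T$.
\end{proof}

\section{Conclusions and Future Work}

We determined the optimal association policy for streaming from independent Poisson servers under a constraint on the interruption probability. For a finite file it is a deterministic policy with nested bands, and thresholds suffice in every instance exactly when $R_0\ge1$. For an infinite file with $R_0>1$, the risky policy of \cite{PMOS} is exactly optimal in the two-server model once its threshold is chosen by (\ref{T_eq}), and its cost solves the HJB equation.

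We have not described how the band edges vary with the number of missing packets, beyond their convergence when $R_0>1$. It would also be useful to know how much of the band structure remains when packets have unequal playback times, or when connecting to a server carries a fixed charge.

\end{document}
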